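# A MULTIPLIER RULE FOR SEPARABLE MINIMIZATION PROBLEMS OVER ARBITRARY SETS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Canon, Cullum and Polak [1] obtained the multiplier rules of mathematical programming and of discrete optimal control from one theorem about convex cones of variations. That theorem says nothing when the constraint set is discrete. It yields a Maximum Principle only under the convexity assumptions of Halkin [2] or Holtzman [3].

Later work replaced convexity by a large number of variables. Examples are the Shapley–Folkman lemma [4], the duality gap estimate of Aubin and Ekeland [5], and the approximate maximum principle of Mordukhovich and Shvartsman [6], [7]. These results rest on rounding, which destroys equality constraints. For nonconvex domains, the gap estimates therefore need room in inequality constraints or an extra hypothesis [8]. The approximate maximum principle requires the equations to be relaxed by much more than the step size, and can fail otherwise [6].

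We show what replaces the multiplier rule when there is no such room. We consider separable problems whose $k$ variables range over arbitrary sets. There are $m$ equations, either integer valued and imposed exactly, or real valued and imposed within a positive tolerance. The Lagrange multiplier $\psi$ must then be accompanied by a second vector $\xi$, which acts modulo one. At every optimal solution, some nontrivial pair $(\psi,\xi)$ satisfies a global maximum condition whose errors, summed over all the variables, are at most $C\ell^3$. Here $\ell$ is $m$ times a logarithm of the size of the data.

Part I proves this rule and, for integer data, a converse. Together they show that, up to a factor of order $\ell^3$, the only obstructions to lowering the cost while meeting every nearby right-hand side are linear functionals and characters. These are the obstructions in the theorems of Farkas and Kronecker.

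Part II shows that $\ell^3$ cannot be reduced below a multiple of $\ell$. It also derives a duality gap estimate under nonresonance and interiority conditions, an inverse theorem for subset sums, and a Maximum Principle for arbitrary control sets with terminal constraints. For problems affine in the state, the last result allows every positive tolerance up to the step size $h$. For nonlinear dynamics it is informative for tolerances $h^\alpha$, $1\le\alpha<2$.

Several ideas come from earlier work. Groups and their characters entered integer programming with Gomory [9], and complex dual variables with Lasserre [10]. Our use of the Steinitz lemma follows Eisenbrand and Weismantel [11]. The Fourier integral that ends the main proof is classical [12], [13], [14], and rounding followed by repair with reserved variables is used for random integer programs in [15].

The Fourier criteria involve the *squares* of the distances $\|\langle\xi,a_i\rangle\|$ to the integers, whereas a multiplier rule and its converse require first powers. The results with first powers known to us concern dense sets or discard many terms [16], [17]. The new step is to build composite variations adapted to one character at a time, and to bound their number by an entropy argument.

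## I. THE BASIC PROBLEM

### Statement of the Basic Problem

Points of $E^{m+1}$, $m\ge1$, are written $y=(y^0,\bar y)$. We use $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the sum norm, and $\|t\|$ for the distance from a real number $t$ to the nearest integer. Logarithms have base 2.

Let $\Omega_1,\dots,\Omega_k$ be arbitrary sets, let $F_i=(f_i,r_i):\Omega_i\to E^{m+1}$ be bounded, and let $\epsilon\ge0$. The Basic Problem is to minimize $f(z)=\sum f_i(z_i)$ over $z\in\Omega_1\times\dots\times\Omega_k$, subject to $|r(z)|\le\epsilon$, where $r(z)=\sum r_i(z_i)$.

Given an optimal solution $\hat z$, put $A_i=F_i(\Omega_i)-F_i(\hat z_i)$, and let $\delta>0$ satisfy $|a|\le\delta$ on every $A_i$. We treat two cases.

- **Integer case:** $r_i(\Omega_i)\subset\mathbb Z^m$, $\epsilon=0$, and $\delta$ is an integer. Put $\ell=m\lceil\log 4k\delta\rceil$.
- **Real case:** $0<\epsilon\le\delta$. Put $\ell=m\lceil\log(4k\delta/\epsilon)\rceil$.

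Real data with $\epsilon=0$ must be excluded, since rationally independent values can make $\hat z$ the only feasible point.

### Necessary Condition for Optimality

**Definition.** The *defect* of the $i$-th variable for $\psi\in E^{m+1}$ and $\xi\in E^m$ is

$$D_i(\psi,\xi)=\sup_{a\in A_i}\big\{\langle\psi,a\rangle+\|\langle\xi,\bar a\rangle\|\big\}.\tag{1}$$

It is nonnegative because $0\in A_i$. Note that $D_i(\psi,0)=0$ exactly when $\hat z_i$ maximizes $\langle\psi,F_i\rangle$ over all of $\Omega_i$.

**Theorem 1.** There is an absolute constant $C$ such that the following holds in both cases, with $K=C\ell^3$. If $\hat z$ is optimal, then there exist $\psi$ and $\xi$ with

$$\psi^0\le0,\qquad \delta|\psi|_1\le\tfrac12,\qquad \delta\max(|\psi|_1,|\xi|_1)\ge\tfrac14,\tag{2}$$

$$|\xi|\le\tfrac12\ \text{ in the integer case},\qquad |\xi|\le K/\epsilon\ \text{ in the real case},\tag{3}$$

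$$\sum_{i=1}^kD_i(\psi,\xi)\le K.\tag{4}$$

We deduce this from a theorem of the alternative. Until further notice, $A_1,\dots,A_k$ are subsets of $E^1\times\mathbb Z^m$ that contain $0$ and are bounded by the positive integer $\delta$, and $\ell$ is as in the integer case.

**Definition.** A pair $(\psi,\xi)$ is *normalized* if $\psi^0\le0$, $|\xi|\le\frac12$, and
$$\delta|\psi|_1\le\tfrac12\le\delta\max(|\psi|_1,|\xi|_1).$$
For $I\subset\{1,\dots,k\}$, let $\kappa(I)$ be the minimum of $\sum_{i\in I}D_i$ over the compact set of normalized pairs. Write $\kappa=\kappa(\{1,\dots,k\})$.

Normalized pairs have $D_i\le1$, so $\kappa\le k$. Also $\kappa(I\cup I')\ge\kappa(I)+\kappa(I')$ for disjoint $I$ and $I'$.

**Definition.** A *sum from $I$* is a vector $\sum_{i\in I}a_i$ with $a_i\in A_i$. The set $I$ is *complete* if, for every $b\in\mathbb Z^m$ with $|b|\le\delta$, some sum $y$ from $I$ has $\bar y=b$ and $y^0\le-\delta$.

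**Theorem 2.** Let $K_0=2\cdot10^5\ell^3$.

(i) If $I$ is complete, then $\kappa(I)\ge\frac14$.

(ii) If $\kappa(I)\ge K_0$, then $I$ is complete.

(iii) The largest number of pairwise disjoint complete sets lies between $\lfloor\kappa/(4K_0)\rfloor$ and $4\kappa$.

The proof uses four lemmas and the classical results stated in Appendix I. Put $N=m+2$, so that $N\le 3\ell/2$. For $\xi\in E^m$ write $[\xi]=\sum_j\|\xi^j\|$.

**Lemma 1.** If $\psi^0\le0$ and $\xi\in E^m$, then

$$\sum_{I}D_i(\psi,0)\ge2\delta|\psi|_1\,\kappa(I),\qquad \sum_{I}D_i(\psi,\xi)\ge\kappa(I)\min\{1,\,2\delta\max(|\psi|_1,[\xi])\}.$$

*Proof.* The first inequality follows by homogeneity. For the second, $D_i$ is periodic in $\xi$, so we may assume $|\xi|\le\frac12$. Then $[\xi]=|\xi|_1$.

If $2\delta|\psi|_1\ge1$, use $D_i(\psi,\xi)\ge D_i(\psi,0)$. Otherwise put $t=2\delta\max(|\psi|_1,|\xi|_1)$. If $t\ge1$, the pair is normalized. If $0<t<1$, then $(\psi/t,\xi/t)$ is normalized, and its defects equal $D_i(\psi,\xi)/t$ because $|\langle\xi/t,\bar a\rangle|\le\frac12$. ∎

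**Lemma 2.** If $J$ is a positive integer and $\kappa\ge40J\ell$, then the indices can be partitioned into $J$ groups $I$, each with $\kappa(I)\ge\kappa/(4J)$.

*Proof.* Since $\kappa\le k$, we have $m\le k$ and $J\le k\le2^\ell$. In the sum norm of $E^{2m+1}$, the normalized pairs lie in a ball of radius $m$, and each $D_i$ is $\delta$-Lipschitz. By comparison of volumes, a maximal $1/(k\delta)$-separated set of normalized pairs has at most $(1+2mk\delta)^{2m+1}\le2^{6\ell}$ members.

Assign the indices to $J$ groups independently and uniformly at random. For a fixed pair and a fixed group, Chernoff's bound shows that the defects total less than $\kappa/(2J)$ with probability at most $e^{-\kappa/(8J)}\le e^{-5\ell}$. Since $2^{7\ell}e^{-5\ell}<1$, some assignment avoids this event for every group and every pair in the separated set. For an arbitrary normalized pair, each group total is then at least $\kappa/(2J)-1\ge\kappa/(4J)$. ∎

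In the next two lemmas the sets $A_i$ are finite.

**Lemma 3.** If $|y|\le2\delta\kappa(I)$, then some sum $w$ from $I$ has $w^0\le y^0+N\delta$ and $|\bar w-\bar y|\le N\delta$.

*Proof.* Consider the closed convex set $\sum_I\operatorname{co}A_i+\{(t,0):t\ge0\}$. Its support function is infinite when $\psi^0>0$, and otherwise is at least $2\delta\kappa(I)|\psi|_1$ by Lemma 1. Hence the set contains $y$. Apply the Shapley–Folkman lemma and replace the exceptional terms by $0$. ∎

Call $\xi$ *large* if $|\xi|\le\frac12$ and $\delta|\xi|_1\ge1/(24N)$. The next lemma produces a short sum on which a prescribed large $\xi$ is far from an integer. The sum may involve many variables.

**Lemma 4.** If $\kappa(I)\ge16N$ and $\xi$ is large, then there is a sum $d$ from $I$ with

$$d^0\le11N\delta,\qquad|\bar d|\le11N\delta,\qquad\|\langle\xi,\bar d\rangle\|\ge\tfrac18.\tag{5}$$

*Proof.* Let $\varphi(a)\in(-\frac12,\frac12]$ be congruent to $\langle\xi,\bar a\rangle$ modulo one. If $|\varphi(a)|\ge\frac18$ for some $a\in A_i$ with $i\in I$, take $d=a$. Otherwise put
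$$s=\delta|\xi|_1,\qquad \eta=\min(\tfrac18,s),\qquad t=\tfrac18+N\eta.$$
Then $|\varphi|\le\eta$ on these sets. Since $\xi$ is large,

$$t\le4N\min(1,s).\tag{6}$$

Let $Z=\sum_{i\in I}\operatorname{co}\{(a,\varphi(a)):a\in A_i\}\subset E^N$. We claim that $Z$ meets one of the two sets
$$T_\pm=\{(y,v):\ y^0\le8N\delta,\ |\bar y|\le8N\delta,\ \pm v\ge t\}.$$

Suppose not. For each sign there is a functional $\langle\chi_\pm,y\rangle\pm\beta_\pm v$ whose maximum on $Z$ is less than its infimum on $T_\pm$. Finiteness of this infimum forces $\chi_\pm^0\le0$ and $\beta_\pm\ge0$, and its value is $\beta_\pm t-8N\delta|\chi_\pm|_1$. Since $0\in Z$, we have $\beta_\pm>0$, and we may take $\beta_\pm=1$. Writing $P_\pm(a)=\langle\chi_\pm,a\rangle\pm\varphi(a)$, we obtain

$$\sum_{i\in I}\max_{A_i}P_\pm+8N\delta|\chi_\pm|_1<t,\tag{7}$$

where every term on the left is nonnegative.

Choose $\lambda\in[0,1]$ with $\lambda\chi_+^0=(1-\lambda)\chi_-^0$. Put $\chi=\lambda\chi_+-(1-\lambda)\chi_-$ and $\psi=\chi_++\chi_-$. Then $\chi^0=0$, $\psi^0\le0$, and
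$$\langle\psi,a\rangle=P_+(a)+P_-(a),\qquad \varphi(a)+\langle\bar\chi,\bar a\rangle=\lambda P_+(a)-(1-\lambda)P_-(a).$$
Therefore
$$\langle\psi,a\rangle+\|\langle\xi+\bar\chi,\bar a\rangle\|\le P_+(a)+|P_+(a)|+P_-(a)+|P_-(a)|,$$
and (7) gives $\sum_ID_i(\psi,\xi+\bar\chi)<4t$.

On the other hand, (6) and (7) give $\delta|\bar\chi|_1<s/2$, so $2\delta[\xi+\bar\chi]\ge s$. By Lemma 1, the same sum of defects is at least $16N\min(1,s)\ge4t$. This contradiction proves the claim.

Apply the Shapley–Folkman lemma to a point of $Z\cap(T_+\cup T_-)$, and replace the exceptional terms by $0$. This yields $a_i\in A_i$ whose sum $y$ satisfies
$$y^0\le9N\delta,\qquad|\bar y|\le9N\delta,\qquad\Big|\sum_I\varphi(a_i)\Big|\ge t-N\eta=\tfrac18.$$
The vectors $a_i-y/|I|$ have norm at most $2\delta$ and sum to zero. Order them by the Steinitz lemma. Every partial sum of the $a_i$ then lies within $2N\delta$ of the segment from $0$ to $y$, so it satisfies the first two inequalities of (5).

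Let $d$ be the first partial sum at which $|\sum\varphi(a_i)|\ge\frac18$. At that point $|\sum\varphi(a_i)|\le\frac14$, which gives the third inequality. ∎

**Proof of Theorem 2.** (i) Let $(\psi,\xi)$ be normalized. Every sum $y$ from $I$ satisfies
$$\sum_ID_i\ge\langle\psi,y\rangle+\|\langle\xi,\bar y\rangle\|.$$
If $\delta|\psi|_1=\frac12$, use completeness with $b=\delta\operatorname{sign}\bar\psi$. The right side is then at least $\frac12$.

Otherwise $\delta|\xi|_1\ge\frac12$. Move $b$ from $0$ to $\delta\operatorname{sign}\xi$ by unit coordinate steps. The number $\langle\xi,b\rangle$ rises from $0$ to at least $\frac12$, by at most $\frac12$ per step, so at some point $\|\langle\xi,b\rangle\|\ge\frac14$. Change the sign of this $b$ if necessary to make $\langle\bar\psi,b\rangle\ge0$, and use completeness.

(ii) We may suppose $I=\{1,\dots,k\}$, since $\ell$ is nondecreasing in $k$. Replacing the $A_i$ by sufficiently dense finite subsets containing $0$, we may also suppose that they are finite and that $\kappa\ge160000\,\ell^3$.

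Lemma 2 gives $1600\ell^2$ groups, each with $\kappa$-value at least $25\ell\ge16N$. Let $I_0$ be the union of half of them, so that $\kappa(I_0)\ge20000\,\ell^3$. Arrange the other half in $400\ell$ batches of $2\ell$ groups each.

*Step 1: one batch.* We choose sums $d_1,d_2,\dots$ from distinct groups of the batch. Given $d_1,\dots,d_n$, where $n\ge0$, we stop if

$$\sum_{j\le n}\|\langle\xi,\bar d_j\rangle\|^2\ge\frac1{640}\quad\text{for every large }\xi.\tag{8}$$

Otherwise we take a large $\xi$ that violates (8), and obtain $d_{n+1}$ by applying Lemma 4 to this $\xi$ in an unused group.

To see that the groups do not run out, let $\omega_1,\omega_2,\dots$ be independent and uniform on $\{0,1\}$, and put $S_n=\sum_{j\le n}\omega_j\bar d_j$. Let $\varphi$ be as in Lemma 4 for the $\xi$ just chosen. Modulo one,
$$\langle\xi,S_{n+1}\rangle-\tfrac12\sum_{j\le n}\varphi(d_j)\equiv W+\omega_{n+1}\varphi(d_{n+1}),\qquad W=\sum_{j\le n}(\omega_j-\tfrac12)\varphi(d_j).$$
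The variable $W$ has mean zero and variance less than $1/2560$. By Chebyshev's inequality, $|W|<\frac1{16}$ with probability at least $\frac9{10}$.

Since $|\varphi(d_{n+1})|\ge\frac18$, we can therefore recover $\omega_{n+1}$ from $S_{n+1}$ with error probability at most $\frac1{10}$. Fano's inequality gives, for the entropy $\mathsf H$,
$$\mathsf H(S_{n+1})=\mathsf H(S_n)+1-\mathsf H(\omega_{n+1}\mid S_{n+1})>\mathsf H(S_n)+\tfrac12.$$
But $S_n\in\mathbb Z^m$ and $|S_n|\le k\delta$, so $\mathsf H(S_n)\le m\log(2k\delta+1)\le\ell$. Hence (8) is reached after fewer than $2\ell$ choices.

*Step 2: all batches.* Now let $d_j$ run through the sums chosen in all the batches. There are at most $800\ell^2$ of them. Put $S=\sum\omega_j\bar d_j$ and $c=\frac12\sum\bar d_j$. We claim that $S$ takes every value $x\in\mathbb Z^m$ with $|x-c|\le N\delta$. By Fourier inversion,

$$\Pr(S=x)=\int_{|\xi|\le1/2}\cos\big(2\pi\langle\xi,c-x\rangle\big)\prod_j\cos\big(\pi\langle\xi,\bar d_j\rangle\big)\,d\xi.\tag{9}$$

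Suppose $\xi$ is large. Using $|\cos\pi t|\le e^{-4\|t\|^2}$ and (8) for each of the $400\ell$ batches, we see that the integrand has absolute value at most $e^{-5\ell/2}$.

Suppose $\xi$ is not large. Then $|\langle\xi,\bar d_j\rangle|\le\frac{11}{24}$ and $|\langle\xi,c-x\rangle|\le\frac1{24}$. So all the factors are positive, and the first exceeds $\frac12$.

Finally, consider the cube $|\xi|\le1/(4mk\delta)$. Since $k\ge\kappa>6N$, it contains no large $\xi$, and its volume is at least $2^{-2\ell}$. On this cube $\sum_j|\langle\xi,\bar d_j\rangle|\le k\delta|\xi|_1\le\frac14$, so the product in (9) is at least $1-\pi^2/32>\frac12$.

As $\ell\ge2$, it follows that $\Pr(S=x)\ge2^{-2\ell-2}-e^{-5\ell/2}>0$. This proves the claim.

*Step 3: the remaining variables.* Let $b\in\mathbb Z^m$ with $|b|\le\delta$, and put $y=(-9000\,\ell^2N\delta,\ b-c)$. Then
$$|y|\le13500\,\ell^3\delta\le2\delta\kappa(I_0).$$
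Let $w$ be the sum from $I_0$ given by Lemma 3. The integer vector $x=b-\bar w$ satisfies $|x-c|\le N\delta$, so by Step 2 it is the sum of some of the $\bar d_j$.

Add those $d_j$ to $w$. They come from disjoint groups outside $I_0$, so the result is a sum from $\{1,\dots,k\}$. Its last $m$ coordinates form $b$, and its cost coordinate is at most
$$(-9000\,\ell^2+1+8800\,\ell^2)N\delta\le-\delta.$$

(iii) The upper bound follows from (i) and superadditivity. For the lower bound, apply Lemma 2 with $J=\lfloor\kappa/(4K_0)\rfloor$, if this is positive, and then apply (ii) to each group. ∎

We next pass to real data. For the application to nonlinear systems, we also limit the number of variables that are changed.

**Theorem 2′.** Let $A_1,\dots,A_k\subset E^{m+1}$ contain $0$ and be bounded by $\delta$. Let $0<\epsilon\le\delta$ and $0\le\tau\le1$. Put $K=C\ell^3$, with $\ell$ as in the real case and $C$ a sufficiently large absolute constant. Then at least one of the following holds.

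(a) For every $b\in E^m$ with $|b|\le\delta$, there are $a_i\in A_i$ with $\sum a_i^0\le-\delta$ and $|\sum\bar a_i-b|\le\epsilon$. If $\tau>0$, at most $K/\tau$ of them are nonzero.

(b) Some pair satisfying (2) and $|\xi|\le K/\epsilon$ has $\sum_i\max(D_i-\tau,0)\le K$.

*Proof.* Multiply the sets, $\delta$ and $\epsilon$ by a common factor so that $\delta$ becomes the integer $\lceil k^3\delta/\epsilon\rceil$. Multipliers are divided by the same factor. Now $\delta\ge\epsilon\ge k^3$. Put
$$K_1=2\cdot10^5\big((m+1)\lceil\log4k^3\delta\rceil\big)^3,\qquad P=8K_1.$$
For large $C$ we have $P\le K$. If $P>k$, then (b) holds with $\psi=(-1/(2\delta),0)$ and $\xi=0$. So assume $P\le k$.

We form a family in $E^1\times\mathbb Z^{m+1}$ as follows. In each $a\in A_i$, round $\bar a$ to a nearest integer vector. Append a last coordinate equal to $T=\lceil\tau\delta\rceil$ if $a\ne0$, and to $0$ if $a=0$. Then, for each $j=1,\dots,m+1$, add $P$ copies of the slack set $\{(0,te_j):t\in\mathbb Z,\ |t|\le w_j\}$, where $e_j$ is the $j$-th unit vector and
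$$w_j=\lfloor\epsilon/(2P)\rfloor\ge\epsilon/(4P)\quad(j\le m),\qquad w_{m+1}=\delta.$$
The family has at most $k^3$ members, all bounded by $\delta$.

Suppose it is complete. Take as target the rounded $b$, with last coordinate $0$. Rounding and slack contribute an error of at most $(k+1)/2+\epsilon/2\le\epsilon$. If $\tau>0$, the last coordinate shows that at most $P\delta/T\le K/\tau$ of the $a_i$ are nonzero. Thus (a) holds.

Otherwise Theorem 2 gives a normalized pair whose defects $\tilde D_i$ total at most $K_1$. Each slack set then has defect at most $\frac18$. The unit step argument in the proof of Theorem 2(i) shows that this defect is at least
$$\max\{|\psi^j|w_j,\ \min(\tfrac14,|\xi^j|w_j)\}.$$
Hence $|\xi^j|\le P/(2\epsilon)$ for $j\le m$, while $\delta|\psi^{m+1}|$ and $\delta|\xi^{m+1}|$ are at most $\frac18$.

Delete these last two components. The remaining pair satisfies (2), and its defects for the original sets satisfy
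$$D_i\le\tilde D_i+\tfrac12(|\psi|_1+|\xi|_1)+\frac T{4\delta}\le\tilde D_i+\tau+\frac1k.$$
Since $K_1+1\le K$, this gives (b). ∎

**Proof of Theorem 1.** In the integer case, completeness with $b=0$ would contradict optimality, so $\kappa<K_0$. In the real case, apply Theorem 2′ with $\tau=0$. Alternative (a) with $b=-r(\hat z)$ would contradict optimality. ∎

**Remark.** Both multipliers can be needed at once. Let $m=1$ and $\delta\ge2$, and let each $F_i$ be the identity on one of the following sets:

- $\delta-1$ copies of $\{0,(-\delta,1)\}$;
- $\delta^2$ copies of $\{0,(\delta,-1)\}$;
- $\delta$ copies of $\{0,(0,\delta),(0,-\delta)\}$.

If a feasible point makes $n_1$ and $n_2$ nonzero choices of the first two kinds, then $\delta$ divides $n_1-n_2$. Hence $n_2\ge n_1$, and $\hat z=0$ is optimal.

A normalized pair with $\xi=0$ has total defect at least $(\delta-1)/2$, from the first and third kinds. One with $\psi=0$ has total defect at least $\delta/2$, from the second kind. Both bounds have order $\sqrt k$. The pair $\psi=(-\delta^{-2},0)$, $\xi=1/\delta$ has total defect less than $2$.

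## II. APPLICATIONS

### 1. Lagrange Multipliers and the Duality Gap

We first determine when $\xi$ can be removed.

**Definition.** The *nonresonance* $\rho$ of the constraints is the minimum of
$$\sum_i\ \sup_{z,z'\in\Omega_i}\|\langle\xi,r_i(z)-r_i(z')\rangle\|$$
over all $\xi$ that satisfy (3) and $\delta|\xi|_1\ge\frac14$.

For a given $\delta$, the number $\rho$ depends on neither the cost nor $\hat z$. Clearly $\rho\le k/2$.

**Theorem 3.** If $\hat z$ is optimal and $\rho\ge4K$, then there is a $\psi$ with $\psi^0\le0$, $\delta|\psi|_1=1$, and
$$\sum_i\Big[\sup_{\Omega_i}\langle\psi,F_i\rangle-\langle\psi,F_i(\hat z_i)\rangle\Big]\le\Gamma:=\frac{4Kk}{\rho}.$$

*Proof.* Take the pair of Theorem 1 and put $t=\delta|\psi|_1$. If $t<\frac14$, then $\xi$ competes in the definition of $\rho$, and (4) gives $\rho/2-tk\le K$. Thus $t\ge\rho/(4k)$ in all cases. Since $\sum D_i(\psi,0)\le K$, the vector $\psi/t$ has the required properties. ∎

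**Corollary.** In the integer case, suppose in addition that $\sum\operatorname{co}r_i(\Omega_i)$ contains the ball $|y|\le R$, where $R\ge2\Gamma\delta$. Then
$$f(\hat z)-\sup_{\mu\in E^m}\sum_i\inf_{\Omega_i}\big(f_i-\langle\mu,r_i\rangle\big)\le16K\delta\cdot\frac k\rho\cdot\frac{k\delta}R.$$

*Proof.* Let $\psi$ be as in Theorem 3, and put $x=\delta|\psi^0|$. Testing $\psi$ on convex combinations whose constraint value is $R\operatorname{sign}\bar\psi$ gives $(1-x)R/\delta-xk\le\Gamma$. Since $R\le k\delta$, it follows that $x\ge R/(4k\delta)$. For $\mu=\bar\psi/|\psi^0|$, the difference to be estimated equals $\sum D_i(\psi,0)/|\psi^0|$, which is at most $\Gamma\delta/x$. ∎

When $\rho$ and $R/\delta$ are proportional to $k$, the gap is thus $O(\ell^3\delta)$. For comparison, the proximity bound of [11] for linear integer programs needs neither hypothesis, but it is $m(2m\delta+1)^m$.

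### 2. Congruences and Subset Sums

Let $p$ be a prime and $v_1,\dots,v_s\in\{0,\dots,p-1\}^m$. Put
$$w=\min_{\zeta\in\mathbb Z^m\setminus p\mathbb Z^m}\ \sum_i\|\langle\zeta,v_i\rangle/p\|.$$
Consider, with $\delta=p$, the family consisting of the $s$ sets $\{0,(-p,v_i)\}$ and, for each $j\le m$, of $2s^2$ copies of $\{0,\pm(0,pe_j)\}$.

**Lemma 5.** This family has $\kappa\ge w-\frac12$.

*Proof.* Since $w\le s/2$, we need only consider normalized pairs with total defect at most $s/2$. The added sets then give $p|\bar\psi|_1+[p\xi]\le\beta:=1/(4s)$. Let $\zeta$ be the integer vector nearest to $p\xi$, so that $|\zeta|<p$. For $i\le s$,
$$D_i\ge p|\psi^0|+\|\langle\zeta,v_i\rangle/p\|-\beta.$$
If $\zeta\ne0$, these defects total at least $w-\frac14$. If $\zeta=0$, then $p|\xi|_1<\frac12$, so $p|\psi|_1=\frac12$ and $p|\psi^0|\ge\frac12-\beta$. The total is then at least $s/2-\frac12$. ∎

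**Theorem 4.** If the subset sums of a finite sequence $v_i$ of residues modulo a prime $p$ miss some residue, then there is a $\zeta\not\equiv0$ with
$$\sum_i\|\zeta v_i/p\|\le C'\log^3p,$$
where $C'$ is an absolute constant.

*Proof.* Discard the zero terms. By the Cauchy–Davenport theorem fewer than $p$ terms remain, so the associated family has $\ell=O(\log p)$. It is not complete. Apply Theorem 2(ii) and Lemma 5. ∎

Conversely, a residue is missed whenever this sum is less than $1-1/p$ for some $\zeta\not\equiv0$. Nguyen and Vu [17] obtain the bound $1$ after discarding a number of terms that grows like a power of $p$. Theorem 4 discards none.

For $s$ distinct nonzero residues the sum is at least $s^2/(4p)$. Theorem 4 therefore reaches the threshold $\sqrt p$ of Erdős and Heilbronn [18] up to a logarithmic factor, where the criterion with squares stops at $p^{2/3}$.

The same family limits any improvement of Theorem 1.

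**Theorem 5.** There is an absolute constant $c_0>0$ such that, for every $m$, there are integer Basic Problems with arbitrarily large $\ell$ and an optimal solution at which every pair satisfying (2) and (3) has $\sum D_i\ge c_0\ell$.

*Proof.* Let $p\ge\max(m,2^{13})$ be a large prime, and put $s=\lfloor\frac m2\log p\rfloor$, so that $4^s\le p^m\le4^{s+1}$. Choose the $v_i$ independently and uniformly. The probability that some nonempty subset sums to zero modulo $p$ is at most $2^{-s}$.

Fix $\zeta\not\equiv0$. If $\sum\|\langle\zeta,v_i\rangle/p\|\le2^{-15}s$, then at least half of the terms are at most $2^{-14}$. The terms are independent, and each is that small with probability at most $2^{-12}$. Hence
$$\Pr(w\le2^{-15}s)\le4^{s+1}2^s2^{-6s}.$$

So some choice has $w>2^{-15}s$ and no nonempty subset with sum zero. Take the sets of its family as the $\Omega_i$, with $F_i$ the identity. Then $\hat z=0$ is optimal and $\ell=O(s)$. By Lemmas 1 and 5, every pair satisfying (2) and (3) has total defect at least $\frac12(w-\frac12)$. ∎

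### 3. Optimal Control

Let $h=1/k$, let $x_0\in E^n$ be given, and consider the system

$$x_{i+1}-x_i=hf_i(x_i,u_i),\qquad u_i\in U_i,\quad i=0,\dots,k-1.\tag{10}$$

The problem is to minimize $g^0(x_k)$ subject to $|\bar g(x_k)|\le\epsilon$, where $g=(g^0,\bar g):E^n\to E^{m+1}$ and $0<\epsilon\le h$.

**Assumptions.** There are a constant $M\ge1$ and a convex set containing all trajectories of (10), on which

(a) $|f_i(\cdot,u)|\le M$ for all $u\in U_i$;

(b) the functions $f_i(\cdot,u)$ and $g$ are differentiable, and their Jacobians are bounded by $M$ and $M$-Lipschitz in the operator norm.

Nothing further is assumed about the sets $U_i$ or the dependence on $u$.

Let $\hat u$ be optimal, with trajectory $\hat x$, and put $B_i=\partial f_i(\hat x_i,\hat u_i)/\partial x$. A *costate* is a solution of $p_i-p_{i+1}=hB_i^Tp_{i+1}$. The change of its Hamiltonian at stage $i$ is
$$\Delta H_i(p,u)=\langle p_{i+1},\,f_i(\hat x_i,u)-f_i(\hat x_i,\hat u_i)\rangle.$$
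Put $\gamma=2M^2e^M$ and $K=C\big(m\lceil\log(8\gamma/\epsilon)\rceil\big)^3$.

**Theorem 6 (A Maximum Principle).** There are costates $p$ and $\pi$, vectors $\psi$ and $\xi$, and numbers $\theta_i\ge0$ with $\sum\theta_i\le K$, such that

(i) $p_k=g'(\hat x_k)^T\psi$ and $\pi_k=\bar g'(\hat x_k)^T\xi$;

(ii) $\psi^0\le0$, $\ \gamma|\psi|_1\le\frac12$, $\ \gamma\max(|\psi|_1,|\xi|_1)\ge\frac14$, and $|\xi|\le2Kh/\epsilon$;

(iii) for every $i$ and every $u\in U_i$,
$$\Delta H_i(p,u)+\|\Delta H_i(\pi,u)\|\le\theta_i+\tau.$$

Here $\tau=C_MKh/\sqrt\epsilon$, with $C_M$ depending only on $M$. If $g$ is affine and $f_i(x,u)=B_ix+b_i(u)$, one may take $\tau=0$.

*Proof.* Put
$$a_i(u)=h\,g'(\hat x_k)(\mathrm{Id}+hB_{k-1})\cdots(\mathrm{Id}+hB_{i+1})\big[f_i(\hat x_i,u)-f_i(\hat x_i,\hat u_i)\big].$$
Then $|a_i(u)|\le\delta:=\gamma h$. By Appendix II, a control that differs from $\hat u$ at no more than $L$ stages satisfies

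$$\Big|g(x_k)-g(\hat x_k)-\sum_ia_i(u_i)\Big|\le\tfrac12C_M^2(Lh)^2.\tag{11}$$

In the affine case the left side vanishes.

If $\tau>1$, the theorem holds with $\psi=(-1/(2\gamma),0)$ and $\xi=0$. Otherwise apply Theorem 2′ to $A_i=a_i(U_i)$ with tolerance $\epsilon/2$.

Suppose (a) holds. Take $b=-\bar g(\hat x_k)$, and choose controls realizing the $a_i$, with $u_i=\hat u_i$ whenever $a_i=0$. The error in (11) is then at most $\epsilon/2$. The new control is feasible and lowers the cost by at least $\delta-\epsilon/2>0$, which is impossible.

Hence (b) holds. Multiply its pair by $h$, and define $p$ and $\pi$ by (i). The expression in braces in (1) becomes the left side of (iii). Take $\theta_i=\max(D_i-\tau,0)$. ∎

**Corollary.** Let $\sigma$ be the minimum of $h\sum_i\sup_u\|\Delta H_i(\pi,u)\|$ over the costates $\pi$ in (i) with $\gamma|\xi|_1\ge\frac14$ and $|\xi|\le2Kh/\epsilon$. If $\sigma\ge2(\tau+Kh)$, then there is a costate $p$ as in (i), with $\psi^0\le0$ and $\gamma|\psi|_1=1$, such that
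$$\Delta H_i(p,u)\le2(\theta_i+\tau)/\sigma\qquad\text{for all }i\text{ and all }u\in U_i.$$

*Proof.* In Theorem 6 put $t=\gamma|\psi|_1$, so that $|\Delta H_i(p,u)|\le t$. If $t<\frac14$, averaging (iii) over the stages gives $\sigma\le t+\tau+Kh$. Since $\sigma\le\frac12$, we have $t\ge\sigma/2$ in all cases. Divide $p$ by $t$. ∎

Fix $M$ and $m$, and let $\epsilon=h^\alpha$ with $1\le\alpha<2$, or with any $\alpha\ge1$ in the affine case. Then $\tau+Kh\to0$ as $h\to0$. The mean error in the ordinary maximum condition therefore tends to zero whenever $\sigma$ stays away from zero.

For instance, suppose that $U_i=\{0,1\}$ and that the only terminal constraint prescribes a state component $y$ obeying $y_{i+1}-y_i=ih^2u_i$. Then $\Delta H_i(\pi,u)=\pm ih\xi$ for $u\ne\hat u_i$. If $\epsilon\ge4Kh^2$, the step $h|\xi|$ of this progression lies between $h/(4\gamma)$ and $\frac12$, so $\sigma$ is bounded below by a positive constant. At $\xi=1/h$ all the distances vanish, which expresses the fact that $y_k-y_0\in h^2\mathbb Z$.

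## CONCLUSION

For separable problems with integer constraints or a positive tolerance, the convexity required by the classical multiplier rule can be dropped entirely. The price is a second multiplier acting modulo one and a total error of order $\ell^3$. As with abnormal Lagrange multipliers, a pair with $\psi=0$ says nothing about the cost. By Theorem 2, such pairs measure an actual lack of freedom in the constraints.

Two questions remain open. The best exponent of $\ell$ lies between 1 and 3, and we have not determined it. For nonlinear dynamics, Theorem 6 gives no information at tolerances of order $h^2$ or smaller, where the interaction between two stages is no longer negligible.

## APPENDIX I. RESULTS QUOTED IN THE PROOFS

**Shapley–Folkman Lemma** [4]. If $X_1,\dots,X_k\subset E^N$, then every point of $\sum\operatorname{co}X_i$ can be written $\sum x_i$, with $x_i\in\operatorname{co}X_i$ for all $i$ and $x_i\in X_i$ for all but at most $N$ indices.

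**Steinitz Lemma** [19]. In a normed space of dimension $n$, finitely many vectors of norm at most 1 whose sum is zero can be ordered so that every partial sum has norm at most $n$.

**Chernoff's Bound.** A sum of independent random variables with values in $[0,1]$ and total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

**Fano's Inequality** [20]. If a random variable $\omega\in\{0,1\}$ can be guessed from $S$ with error probability at most $q\le\frac12$, then
$$\mathsf H(\omega\mid S)\le-q\log q-(1-q)\log(1-q).$$
For $q=\frac1{10}$ the right side is less than $\frac12$.

## APPENDIX II. THE LINEARIZATION ERROR

We prove (11). Let $u$ differ from $\hat u$ only on a set $S$ of at most $L$ stages. Then
$$|x_{i+1}-\hat x_{i+1}|\le(1+hM)|x_i-\hat x_i|+2Mh\,\mathbf 1_S(i),$$
so $|x_i-\hat x_i|\le\beta:=2Me^MLh$ for all $i$.

Define $\eta_0=0$ and
$$\eta_{i+1}=(\mathrm{Id}+hB_i)\eta_i+h\big[f_i(\hat x_i,u_i)-f_i(\hat x_i,\hat u_i)\big].$$
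Then $g'(\hat x_k)\eta_k=\sum a_i(u_i)$. The difference $v_i=x_i-\hat x_i-\eta_i$ satisfies $v_{i+1}=(\mathrm{Id}+hB_i)v_i+hR_i$, where
$$R_i=f_i(x_i,u_i)-f_i(\hat x_i,u_i)-B_i(x_i-\hat x_i).$$
We have $|R_i|\le M\beta^2$ for $i\notin S$ and $|R_i|\le2M\beta$ for $i\in S$. Hence $|v_k|\le e^M(M\beta^2+2M\beta Lh)$.

The left side of (11) is at most $M|v_k|+M\beta^2$. This is bounded by $(Lh)^2$ times a constant depending only on $M$. ∎
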